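# Expedient Learning in Dynamic Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule is absolutely expedient if it raises expected payoff from each period to the next in every environment in which improvement is possible. This paper asks how long such rules need to come within $\varepsilon$ of the optimum when each period is a finite-horizon Markov decision problem with unknown transitions and bounded payoffs. The answer depends on the part $v$ of the payoff variance that is caused by the learner's own randomisation under her fully mixed initial policy. In each environment in which that policy is at least $2\varepsilon$ from optimal, every absolutely expedient rule needs at least of order $v^{-1/3}$ periods. It needs at least of order $1/v$ if payoffs are binary, independent of transitions, and have means in $[1/4,3/4]$. A single absolutely expedient rule, given $\varepsilon$, succeeds in every environment in order $1/v$ periods, up to an iterated logarithm. These orders suppress factors polynomial in the numbers of states and actions, in $1/\varepsilon$, and in the inverse of the smallest initial action probability. Expedient learning takes time exponential in the horizon in the worst case, although unrestricted learning takes polynomial time.

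## 1 Introduction

Much of what we learn by experience consists of several steps. A firm enters a market and only then sets prices. A worker chooses a training and only then looks for a job. In such problems the best course of action may begin with steps that show no return until all the others have been taken. It is natural to ask whether one can discover such a course of action while expecting to do a little better every day.

Börgers, Morales and Sarin (2001, 2004), henceforth BMS, studied daily improvement when each day brings a single choice. They called a learning rule *absolutely expedient* if it raises expected payoff in every non-trivial environment, and showed that such rules are modifications of Cross' (1973) rule. They wanted to know what this short run property implies for the long run. They also set aside, as a harder task, the discovery of strategies which are not being played. In a problem with several steps that task cannot be avoided. Even if every action has a substantial probability, a given sequence of actions can have an exponentially small one.

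This paper determines, environment by environment and up to a polynomial, how long absolutely expedient learning takes in such problems. Each period is a Markov decision problem with $H$ stages, $n$ states and $m$ actions. The decision maker starts from a policy which gives every action probability at least $p$. Let $v$ be the part of the variance of her first period payoff that is due to her own choices. For $H=1$ this is exactly the first period gain of Cross' rule, as calculated by BMS.

The first finding is negative. Suppose only that the decision maker's average expected payoff is, in every environment, no lower than that of her initial policy. Then, in an environment in which all policies are equally good, she must on average visit every state exactly as often as her initial policy does. She cannot search. As a result some problems take her $m^H/2$ periods (Proposition 1). More generally, a gain of $\varepsilon$ takes at least $\varepsilon(p/v)^{1/3}/(6H^2)$ periods in *every* environment. It takes at least $p\varepsilon^2/(100H^2v)$ periods if payoffs are binary, independent of transitions, and have means in $[1/4,3/4]$ (Proposition 2).

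The second finding, which is the main one, is that there is no other obstacle. For each $\varepsilon$ there is an absolutely expedient rule which, in every environment with $v>0$, comes within $\varepsilon$ of the optimum after
$$
\left(\frac{nm}{p\varepsilon}\right)^{C}\frac{\log\log(16+1/v)}{v}
$$
periods, where $C$ is an absolute constant (Proposition 3). The payoff differences which make up $v$ need not have anything to do with the optimal policy, and may point away from it. The rule needs no help in reaching distant states, and in every period it uses an ordinary Markov policy.

Thus, for a fixed accuracy and a uniform initial policy that is substantially suboptimal, absolutely expedient learning is possible in polynomial time if and only if $1/v$ is polynomially bounded. One consequence is that a small random bonus on one first-stage action makes any problem learnable in polynomial time, with high probability over the bonus.

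The construction builds on an observation which BMS found surprising: an absolutely expedient rule may let the payoff of one choice affect the probability of another, whether or not the two are really alike. Here such cross effects run between different states. A known improvement at one state pays for experiments at states which are rarely reached.

Sections 2 and 3 set out the model, and Section 4 gives an example. Sections 5 and 6 prove the lower bounds. Section 7 introduces cross effects between states, and Section 8 uses them to prove the upper bound. Section 9 reviews earlier work, and Section 10 concludes.

## 2 A Dynamic Model of Learning

Each period has stages $h=1,\dots,H$. The possible states at stage $h$ form a non-empty finite set $S_h$. These sets are disjoint, $S_1=\{s_1\}$, and their union $S$ has $n$ elements. In every state the decision maker chooses one of $m\ge2$ actions.

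**Definition 1** *An* environment $E$ *assigns to each pair $(s,a)$ with $s\in S_h$ a probability distribution $K(s,a)$ over a payoff in $[0,1]$ and, if $h<H$, a next state in $S_{h+1}$.*

Whenever $a$ is chosen in $s$, a fresh draw is made from $K(s,a)$. The decision maker observes her states, actions and payoffs, but does not know $E$. Her total payoff in a period is $X\in[0,H]$.

A *policy* $\pi$ assigns to each state $s$ a probability vector $\pi(s)$ with entries $\pi(a|s)$. Its expected total payoff is $V(\pi)$, and $V^*=\max_\pi V(\pi)$. The expected payoff from $s$ onwards is $V^\pi(s)$, and it is $Q^\pi(s,a)$ if $a$ is chosen at $s$. The difference
$$A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$$
is the *advantage* of $a$. The probability of reaching $s$ is $d^\pi(s)$, and $d^\pi(s,a)=d^\pi(s)\pi(a|s)$. The dependence on $E$ is usually suppressed.

Two standard identities will be used. First, let actions be chosen in any way at all, and let $d(s,a)$ be the resulting probability that $(s,a)$ is played in a given period. Then for every policy $\pi$,
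$$
\mathbb E[X]=V(\pi)+\sum_{s,a}d(s,a)A^\pi(s,a). \tag{1}
$$
Indeed, $A^\pi(s_h,a_h)$ is the conditional mean of $x_h+V^\pi(s_{h+1})-V^\pi(s_h)$, where $x_h$ is the stage payoff and the value after stage $H$ is zero. These terms telescope. Second, a state is visited at most once in a period. Therefore replacing $\pi(s)$ by $\pi(s)+y$ at a single state changes $V$ by exactly
$$
d^\pi(s)\sum_a y(a)Q^\pi(s,a). \tag{2}
$$

The decision maker's initial policy $\sigma$ is given.

**Assumption 1.** *There is $p>0$ such that $\sigma(a|s)\ge p$ for all $(s,a)$.*

**Definition 2** *The* initial variance *of an environment is*
$$v=\sum_{s,a}d^\sigma(s,a)A^\sigma(s,a)^2 .$$

As a period unfolds under $\sigma$, the conditional expectation of $X$ moves in orthogonal increments. Those which occur when an action is drawn are the advantages. So $v$ is the decision maker's own contribution to the variance of $X$. If $v=0$, then $\sigma$ is optimal by (1). If $H=1$, then $v\ge p(V^*-V(\sigma))^2$, so a large possible gain is always visible. With several stages this is no longer true.

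## 3 Absolute Expediency and Safety

A *learning rule* starts with $\pi_1=\sigma$. After period $t$ it selects a fully mixed policy $\pi_{t+1}$, using everything observed so far and, if it wishes, a random device.

**Definition 3** *A learning rule is* absolutely expedient *if, after every history and in every environment, the conditional expectation of $V(\pi_{t+1})-V(\pi_t)$ at the start of period $t$ is non-negative, and is positive unless $\pi_t$ is optimal.*

For $H=1$ this is the property which BMS require of global learning rules. I do not impose their assumption that the rule's internal state moves continuously.

The lower bounds need much less. A *procedure* is any way of choosing actions on the basis of past observations and a random device. Write $u_t(E)$ for its expected total payoff in period $t$.

**Definition 4** *Let $b\ge0$. A procedure is* $b$-safe over $T$ periods *if in every environment $E$*
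$$\frac1T\sum_{t=1}^T u_t(E)\ge V(\sigma)-b .$$

An absolutely expedient rule is $0$-safe over any number of periods. Finally, the *learning time* $T_\varepsilon(E)$ is the first $t$ with $u_t(E)\ge V^*-\varepsilon$.

## 4 An Example

Absolutely expedient rules exist. Let $e_a$ be the vector which puts probability one on $a$.

**Example 1** *After each period, draw one state $s$ uniformly from $S$. If $s$ was visited and $a$ was chosen there, replace $\pi(s)$ by*
$$\pi(s)+\frac{X}{2H}\,(e_a-\pi(s)).$$
*Otherwise change nothing.*

This is Cross' rule, applied at one state at a time. Given that $s$ is reached, earlier payoffs are independent of the action at $s$. So if $s$ is drawn, the expected change in $\pi(a|s)$ is $d^\pi(s)\pi(a|s)A^\pi(s,a)/(2H)$. By (2), the expected change in $V$ is
$$
\frac1{2nH}\sum_s d^\pi(s)^2\sum_a\pi(a|s)A^\pi(s,a)^2 .
$$
A fully mixed policy reaches every state that any policy reaches. By (1), this expression is therefore positive unless $\pi$ is optimal. The rule keeps policies fully mixed, so it is absolutely expedient.

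## 5 Unbiasedness

Call an environment *flat* if $A^\sigma(s,a)=0$ for all $(s,a)$. By (1), all behaviour then has the same expected payoff, and it might seem that anything is safe. The next lemma shows the opposite. It extends Lemma 1 of BMS, whose perturbation argument it uses.

**Lemma 1** *Let a procedure be $b$-safe over $T$ periods, and let $E$ be flat. Let $\bar d(s,a)$ be the probability that $(s,a)$ is played, averaged over these periods. Then for every function $f$ with values in $[0,1]$,*
$$
\Big|\sum_{s,a}\big(\bar d(s,a)-d^\sigma(s,a)\big)f(s,a)\Big|\le 2H\sqrt{bT}.
$$
*In particular, $\bar d=d^\sigma$ if $b=0$.*

**Proof:** Let $q\in(0,1]$. Obtain $E_q$ from $E$ by replacing each payoff at $(s,a)$, independently with probability $q$, by $f(s,a)$. Transitions are unchanged. Let $\bar d_q$ be the analogue of $\bar d$ in $E_q$.

Since $E$ is flat, the unreplaced payoffs have the same expected total under all behaviour. The procedure's average gain over $\sigma$ in $E_q$ is therefore $q\sum(\bar d_q-d^\sigma)f$, and this is at least $-b$.

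The runs in $E$ and $E_q$ can be coupled so that they coincide unless one of the $HT$ payoffs is replaced. Hence $|\sum(\bar d_q-\bar d)f|\le qH^2T$, and
$$\sum(\bar d-d^\sigma)f\ge-b/q-qH^2T .$$
Both $\bar d$ and $d^\sigma$ sum to $H$. Applying the inequality to $1-f$ thus gives the opposite bound. Now take $q=\sqrt{b/(H^2T)}$, or let $q\to0$ if $b=0$. If this value of $q$ exceeds one, the assertion is trivial.

Q.E.D.

Consider now a *lock*. At each stage after the first there are two states, "on" and "off", and $s_1$ counts as "on". In each "on" state one action is correct and leads to the next "on" state. All other pairs lead to "off". The correct action in the last "on" state pays a prize of 1, and all other payoffs are 0. Thus $V^*=1$.

**Proposition 1** *For every initial policy on these $2H-1$ states there is a lock in which every procedure that is $b$-safe over $T$ periods has*
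$$u_t\le T\big(m^{-H}+2H\sqrt{bT}\big)\quad\text{for all }t\le T.$$
*In particular, every absolutely expedient rule has $T_{1/2}\ge m^H/2$.*

**Proof:** In each "on" state let the correct action be the least likely one under $\sigma$. Then $\sigma$ wins the prize with probability at most $m^{-H}$. Removing the prize gives a flat environment. By Lemma 1, the probability that the last correct action is played there within $T$ periods is at most the stated bound. Until that happens, the two environments generate the same observations.

Q.E.D.

Without a safety requirement, every environment can be learned in time polynomial in $n$, $m$ and $1/\varepsilon$ (Kearns and Singh (2002), Brafman and Tennenholtz (2002)). Proposition 1 also shows that the difficulty does not come from insisting on $b=0$ exactly. To reach payoff $1/2$ in the lock, a $b$-safe procedure needs $T\ge\min\{m^H/4,\,(64H^2b)^{-1/3}\}$.

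## 6 Lower Bounds on the Learning Time

The lock is not special. Every environment with small initial variance is hard to distinguish from a flat one. Call an environment *noisy* if each stage payoff is 0 or 1, is independent of the next state, and has mean in $[1/4,3/4]$.

**Proposition 2** *Let a procedure be $b$-safe over $T$ periods, and let $t\le T$.*

*(i) In every environment,*
$$u_t-V(\sigma)\le 6H^2T\,(v/p)^{1/3}+2H^2T^{3/2}b^{1/2}.$$

*(ii) If $b=0$, then in every noisy environment,*
$$u_t-V(\sigma)\le 10H\sqrt{Tv/p}.$$

**Proof:** Write $A$ for $A^\sigma$ in the given environment $E$. For $c>0$ call a state *$c$-steep* if $|A(s,a)|>c$ for some $a$. By Assumption 1,
$$
\sum_{s\ c\text{-steep}}d^\sigma(s)\le \frac{v}{pc^2}. \tag{3}
$$
To *average* a state $s$ means to replace each $K(s,a)$ by $\sum_{a'}\sigma(a'|s)K(s,a')$. Averaging any set of states leaves the functions $V^\sigma$ and $d^\sigma$ unchanged.

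*Part (i).* Fix $q\in(0,1]$, and let "steep" mean $q/2$-steep. Construct $E_0$ by first averaging the steep states, and then replacing each payoff with probability $q$. At a steep state the replacement is $1/2$. At any other state it is $1/2-(1-q)A(s,a)/q$, which lies in $[0,1]$.

Backward induction shows that in $E_0$, for $s\in S_h$, every action has value
$$(1-q)V^\sigma(s)+q(H-h+1)/2,$$
where $V^\sigma$ refers to $E$. So $E_0$ is flat, and $u_t(E_0)\le V(\sigma)+qH/2$.

Couple the runs in $E$ and $E_0$ so that they agree until a payoff is replaced or a steep state is reached. By Lemma 1, applied to $E_0$, and by (3), this happens within $T$ periods with probability at most
$$
T\Big(Hq+\frac{4v}{pq^2}+2H\sqrt{bT}\Big).
$$
The difference $u_t(E)-u_t(E_0)$ is at most $H$ times this probability. Take $q=(v/p)^{1/3}$, or let $q\to0$ if $v=0$. If $v>p$, the assertion is trivial.

*Part (ii).* Now let "steep" mean $1/8$-steep. Obtain $E_1$ from $E$ by averaging the steep states. Obtain $E_0$ from $E_1$ by changing the mean $r$ of the binary payoff at each remaining pair to $r-A(s,a)\in[1/8,7/8]$. By backward induction $E_0$ is flat, with value $V(\sigma)$. By Lemma 1, $\bar d=d^\sigma$ in $E_0$.

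The relative entropy of a binary variable with mean $r-A$, with respect to one with mean $r$, is at most $A^2/(r(1-r))\le16A^2/3$. By the chain rule, the relative entropy of the $T$-period history in $E_0$ with respect to $E_1$ is at most $16Tv/3$. By Pinsker's inequality, their total variation distance is at most $\sqrt{8Tv/3}$.

Let $\phi$ equal $H$ if a steep state is reached within $T$ periods, and the period $t$ payoff otherwise. It has the same expectation in $E$ and in $E_1$, and that expectation is at least $u_t(E)$. By (3), its expectation in $E_0$ is at most $V(\sigma)+64HTv/p$. Hence
$$u_t(E)-V(\sigma)\le 64HTv/p+H\sqrt{8Tv/3}.$$
This implies the assertion if $\sqrt{Tv/p}\le1/10$. Otherwise the assertion is trivial.

Q.E.D.

## 7 Cross Effects Between States

A large initial variance does not by itself make simple rules fast. In the lock of Proposition 1, with $H\ge3$, pay $1/2$ for each incorrect first action. Then $v\ge p/32$.

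Now follow the rule of Example 1 in this environment with the prize removed. The probability of the correct first action falls in expectation, and the later probabilities have no expected movement. Only one state changes at a time, so the probability of the correct sequence is a supermartingale. The rule therefore still finds the prize within $T$ periods with probability at most $Tm^{-H}$.

To do better, behaviour in one state must respond to payoff differences in another. A *direction* is an array $w(s,a)$ with $\sum_aw(s,a)=0$ for every $s$. Given a period played with $\pi$, define
$$
Y=X\sum_{h=1}^H\frac{w(s_h,a_h)}{\pi(a_h|s_h)} .
$$
Payoffs received before stage $h$ do not contribute to the mean of the $h$-th term, because $w(s,\cdot)$ sums to zero. Thus
$$
\mathbb E[Y]=\sum_sd^\pi(s)\sum_aw(s,a)Q^\pi(s,a). \tag{4}
$$
This is Williams' (1992) estimator of the derivative of $V$ in direction $w$.

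**Example 2** *(A $w$-step.) Fix $\eta>0$, small enough to keep all probabilities positive. After the period, draw one state $s$ uniformly from $S$ and add $n\eta Y\,w(s,\cdot)$ to $\pi(s)$.*

By (2) and (4), the expected change in $V$ is exactly
$$\eta\,(\mathbb E[Y])^2\ge0 .$$
This holds in every environment and for every direction. So $w$ may be chosen on the basis of past observations, however misleading these are. Note also that the policy can change at a state which is almost never visited.

Repeated $w$-steps carry the policy from $\pi^0$ to approximately $\pi^0+w$. Put $\kappa=p/8$, and suppose $|w(s,a)|\le1$ for all $(s,a)$. The *box* of $(\pi^0,w)$ consists of the policies
$$\pi(s)=\pi^0(s)+\theta_sw(s,\cdot),\qquad \theta_s\in[-\kappa,1+\kappa]\ \text{ for all } s.$$
Suppose all probabilities in the box are at least $p/2$. Fix $B\ge2H^2/p$ and $\delta\in(0,1)$, and set $\eta=\delta\kappa^2/(64n^2B)$. Then $|Y|\le B$ in the box. A $w$-step changes a probability by at most $n\eta B\le\kappa$, so it is feasible.

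**Definition 5** *The* move *in direction $w$ starts with all $\theta_s=0$ and a counter $\theta=0$. In each period it takes a $w$-step, which adds $n\eta Y$ to one $\theta_s$, and it adds $\eta Y$ to $\theta$. It stops when $\theta\ge1$ or some $\theta_s$ leaves $[-\kappa,1+\kappa]$. It* succeeds *if at that time $|\theta_s-1|\le\kappa$ for all $s$.*

**Lemma 2** *Suppose that, in the given environment, every policy in the box satisfies*
$$\mathbb E[Y]\ge\mu>0\quad\text{and}\quad \mathbb E[Y^2]\le B\,\mathbb E[Y].$$
*Then the move has expected duration at most $2/(\eta\mu)$, and it succeeds with probability at least $1-\delta$.*

**Proof:** Stop all processes when the move stops. Let $D_t$ be $\eta$ times the sum of the conditional means of $Y$ up to period $t$. It is non-decreasing, and $\theta-D$ and each $\theta_s-D$ are martingales.

Since $\theta\le1+\eta B\le2$, we have $\mathbb E[D_t]\le2$ for all $t$. As $D$ rises by at least $\eta\mu$ in each period of the move, the bound on the duration follows.

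An increment of any of the $n+1$ martingales has conditional variance at most $n\eta^2\mathbb E[Y^2]$, which is at most $n\eta B$ times the increment of $D$. So each martingale has second moment at most $2n\eta B$. By Doob's inequality, the probability that one of them ever exceeds $\kappa/4$ in absolute value is at most
$$(n+1)\,\frac{32n\eta B}{\kappa^2}\le\delta .$$
Outside that event, $\theta_s\ge-\kappa/4$, $|\theta_s-\theta|\le\kappa/2$ and $\theta\le1+\kappa/2$ at all times. So no $\theta_s$ leaves its interval, and the move succeeds.

Q.E.D.

## 8 A Global Learning Rule

**Proposition 3** *There is an absolute constant $C$ with the following property. For all state sets, every $m\ge2$, every $\sigma$ satisfying Assumption 1 and every $\varepsilon\in(0,1)$, there is an absolutely expedient rule such that, in every environment with $v>0$,*
$$
u_t\ge V^*-\varepsilon\qquad\text{for all }\ t\ge\Big(\frac{nm}{p\varepsilon}\Big)^{C}\,\frac{\log\log(16+1/v)}{v}.
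$$

The rule does not need to know $v$. The idea is to divide the states into familiar and remote ones, with a threshold somewhat below $v$. Remote states are entered so rarely that any change of behaviour there can be paid for by a small improvement at one familiar state. Familiar states are visited often enough to serve as starting points for expeditions. The point to check is that the threshold enters the chance of completing an expedition only once, and not once per stage.

**Proof:** Lowering $p$ if necessary, assume $p\le\varepsilon/(8mH^2)$. This changes $nm/(p\varepsilon)$ only polynomially, since $H\le n$. Call a number *moderate* if it is at most an absolute power of $nm/(p\varepsilon)$. Put
$$
\delta=\frac{\varepsilon}{16nH},\qquad \zeta=\frac{\varepsilon}{56nH},\qquad \beta=\frac p{16n},\qquad B=\frac{4H^2}{p^2\zeta}.
$$
All moves use these values of $\delta$ and $B$. For an action $a$, let $\bar e_a$ give probability $p$ to each other action and the rest to $a$.

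The rule follows a schedule with three phases. Outside moves, the schedule leaves the policy unchanged.

**Phase 1: finding a payoff difference.** In round $j=1,2,\dots$ put
$$\lambda=2^{-j},\qquad \tau=\frac{\beta p^2\lambda}{48nH^2},$$
and play $\sigma$ for
$$L_j=\big\lceil c\,(H/p)^2\big(n+\log(mj/\delta)\big)/\tau\big\rceil$$
periods, where $c$ is a large absolute constant. From these periods compute the frequency $\hat d(s)$ of each state, and the sample mean $\hat G(s,a)$ of
$$
X\,\mathbf 1\{s\text{ is visited}\}\left(\frac{\mathbf 1\{a\text{ is chosen at }s\}}{\sigma(a|s)}-1\right).
$$
This variable has mean $G(s,a)=d^\sigma(s)A^\sigma(s,a)$. The phase ends with the first round in which some pair $(s^\circ,a^\circ)$ satisfies
$$
\hat G(s^\circ,a^\circ)^2\ge\lambda\big(\hat d(s^\circ)+\lambda\big). \tag{5}
$$

From then on $\lambda$ and $\tau$ keep their values from that round, and $\hat G$ and $G$ refer to $(s^\circ,a^\circ)$. Put
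$$\alpha=\beta\lambda/|\hat G|,\qquad y=\operatorname{sign}(\hat G)\,\big(e_{a^\circ}-\sigma(s^\circ)\big).$$
By (5), $\alpha\le\beta$.

Define the set $F$ of *familiar* states stage by stage. A state $s$ belongs to $F$ if, in at least a fraction $\tau$ of the periods of the last round, $s$ was reached through familiar states only. Thus $s_1\in F$. The states in $R=S\setminus F$ are *remote*.

**Phase 2: exploring.** To *install* a deterministic policy $\rho$, when the current policy is $\pi$, means to carry out the move in direction
$$
w(s,\cdot)=\begin{cases}\bar e_{\rho(s)}-\pi(s)& s\in R,\\ \alpha y& s=s^\circ,\\ 0&\text{otherwise.}\end{cases}
$$

The rule builds a set $W$ of *surveyed* states, initially empty, with empirical estimates of the mean payoffs and transitions at these states. In the *truncated* problem a period ends, without further payoff, on arrival at a state outside $W$.

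Take the states $s$ in order of increasing stage. Find a deterministic policy $\rho$ which maximises the probability of arriving at $s$ in the estimated truncated problem. If the maximum is below $2\zeta$, skip $s$. Otherwise install $\rho$, wait until each action has been observed $M$ times at $s$, record the estimates, and add $s$ to $W$. Here $M$ is a moderate number specified in Step 4.

When all states have been treated, find a deterministic policy $\rho^*$ which is optimal in the estimated truncated problem, and install it.

**Phase 3: exploiting.** Take the familiar states $s$ in order of decreasing stage. With the current policy $\pi$, wait until each action has been observed $M$ times at $s$. Estimate $Q^\pi(s,a)$ by the average payoff $\hat Q(a)$ from $s$ onwards, and let $a^*$ maximise $\hat Q$. If
$$\big(\bar e_{a^*}-\pi(s)\big)\cdot\hat Q\ge3\zeta,$$
carry out the move whose direction is $\bar e_{a^*}-\pi(s)$ at $s$ and zero elsewhere.

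The schedule ends after Phase 3. It also ends at once if $s^\circ\notin F$ or if a move fails. After it has ended, it prescribes no further changes.

Finally, at the end of every period $t$, with independent probability $\delta/(2t^2)$, the rule applies the update of Example 1 instead of the scheduled one and ends the schedule.

**Step 1: The rule is well defined and absolutely expedient.** This step holds in every environment and after every history.

There are at most $n+1$ installations. Within each of their boxes, the probabilities at $s^\circ$ change by at most $(1+\kappa)\alpha\le2\beta$. So throughout Phase 2, and for all policies in its boxes,
$$
\pi=\sigma\ \text{ on }F\setminus\{s^\circ\},\qquad |\pi(a|s^\circ)-\sigma(a|s^\circ)|\le p/4\ \text{ for all }a. \tag{6}
$$
A successful installation of $\rho$ leaves each remote state within $\kappa$ of $\bar e_{\rho(s)}$ in every coordinate. Hence all probabilities in the boxes of Phase 2 are at least $3p/4$. In Phase 3 each state is moved at most once, so all probabilities in its boxes are at least $3p/4-\kappa\ge p/2$. Every move is therefore feasible.

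Each scheduled update is either no change or a $w$-step, and so has non-negative expected gain. With positive probability the update is that of Example 1. The rule is therefore absolutely expedient.

Now fix an environment with $v>0$. In Steps 2–5 we study the schedule without the updates of Example 1. Each statement is conditional on all earlier estimates being accurate and all earlier moves having succeeded.

**Step 2: What Phase 1 delivers.** Consider a state $s$ and a set $S'\subset S$. Let $P$ be the probability under $\sigma$ that $s$ is reached through $S'$ only, and let $\hat P$ be the corresponding frequency in round $j$. The variable averaged in $\hat G(s,a)$ is bounded by $H/p$ and has second moment at most $(H/p)^2d^\sigma(s)$.

Apply Bernstein's inequality, and take a union bound over at most $n2^n+nm$ quantities. If $c$ is large enough, then with probability at least $1-\delta/(2j^2)$ all of them satisfy
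$$
|\hat P-P|\le\frac{P+\tau}4,\qquad |\hat G(s,a)-G(s,a)|\le\frac14\sqrt{\lambda\,(d^\sigma(s)+\lambda)}. \tag{7}
$$
So (7) holds in all rounds with probability at least $1-\delta$. Assume that it does. Taking $S'=S$ shows that $\hat d(s)+\lambda$ lies between $3/4$ and $5/4$ times $d^\sigma(s)+\lambda$.

Some pair has $d^\sigma(s)A^\sigma(s,a)^2\ge v/n$, and hence $d^\sigma(s)\ge v/(nH^2)$. Once $\lambda\le v/(4nH^2)$, this pair has $G(s,a)^2\ge2\lambda(d^\sigma(s)+\lambda)$. It then passes the test (5), since $\sqrt2-1/4>\sqrt{5/4}$. As $v\le nH^2$, the phase ends with
$$
\lambda\ge \frac{v}{8nH^2}. \tag{8}
$$
Summing the $L_j$ shows that its length is at most a moderate multiple of $v^{-1}\log\log(16+1/v)$.

For the selected pair, (5) and (7) give $|\hat G-G|\le|\hat G|/3$. So $G$ has the sign of $\hat G$, and
$$
|G|\ge\tfrac23|\hat G|\ge\tfrac23\lambda,\qquad \hat G^2\ge\tfrac34\lambda\,d^\sigma(s^\circ). \tag{9}
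$$

By (7), $\sigma$ reaches each familiar state through $F$ with probability at least $3\tau/5$. It reaches each remote state through $F$ with probability at most $5\tau/3$. Therefore $\sigma$ enters $R$ with probability at most $2n\tau$. By (9), $d^\sigma(s^\circ)\ge2\lambda/(3H)>2n\tau$, so $s^\circ\in F$.

Two consequences will be needed. First, let $\pi$ agree with $\sigma$ on $F\setminus\{s^\circ\}$. A path up to its first remote state is at most $1/p$ times as likely under $\pi$ as under $\sigma$. The part of a path before the stage of $s^\circ$, up to its first remote state, is equally likely under both. So
$$
\mathbb P_\pi(\text{enter }R)\le2n\tau/p,\qquad d^\pi(s^\circ)\le d^\sigma(s^\circ)+2n\tau. \tag{10}
$$
Second, let $s$ be familiar, and let $\pi$ satisfy (6) at all stages before that of $s$. Counting only the paths through $F$ gives
$$
d^\pi(s)\ge\tfrac34\cdot\tfrac35\tau\ge\tau/3. \tag{11}
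$$

**Step 3: Installations satisfy the conditions of Lemma 2.** Let $\pi$ be in the box of an installation. Write $Y=Y_R+\alpha Y^\circ$, separating the terms of the remote states from the term of $s^\circ$. Then
$$
|Y_R|\le\frac{2H^2}p\mathbf 1\{\text{enter }R\},\qquad |Y^\circ|\le\frac{2H}p\mathbf 1\{s^\circ\text{ is visited}\}.
$$

By (2) and (4), $\mathbb E[Y^\circ]$ is $\operatorname{sign}(\hat G)$ times the difference between the values of two policies: $\pi$ with $e_{a^\circ}$ at $s^\circ$, and $\pi$ with $\sigma(s^\circ)$ at $s^\circ$. If $\pi$ agreed with $\sigma$ on $R$, this would be $|G|$. By (10), behaviour on $R$ changes each of the two values by at most $2nH\tau/p$. Using (9) and (10),
$$
\mathbb E[Y]\ \ge\ \alpha|G|-\frac{4nH\tau}p-\frac{4nH^2\tau}{p^2}\ \ge\ \frac23\beta\lambda-\frac16\beta\lambda\ =\ \frac{\beta\lambda}2 .
$$

By (9), $\alpha^2d^\sigma(s^\circ)\le\frac43\beta^2\lambda\le\beta\lambda$. Also $2n\tau\alpha^2\le\beta\lambda$. So (10) gives
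$$
\mathbb E[Y^2]\le\frac{8H^4}{p^2}\cdot\frac{2n\tau}p+\frac{8H^2}{p^2}\,\alpha^2\big(d^\sigma(s^\circ)+2n\tau\big)\le\frac{17H^2}{p^2}\beta\lambda\le B\,\mathbb E[Y].
$$
Lemma 2 applies with $\mu=\beta\lambda/2$. After a successful installation of $\rho$,
$$
\pi(\rho(s)|s)\ge1-2mp\quad\text{for all }s\in R. \tag{12}
$$

**Step 4: Phase 2 is fast and finds a nearly optimal policy.** By Chebyshev's inequality, a moderate $M$ ensures the following for each pair, with probability at least $1-\delta/m$. In Phase 2, its estimated mean payoff is within $\zeta/H^2$ of the truth, and so is its estimated transition vector in $\ell_1$ norm. In Phase 3, its estimate $\hat Q(a)$ is within $\zeta$ of the truth.

Adding up errors over the stages shows that, for every policy, the estimated and the true truncated problem differ by at most $\zeta$ in each arrival probability and by at most $2\zeta$ in value.

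Suppose $s$ is not skipped, and the corresponding $\rho$ has been installed. If $s$ is familiar, then $d^\pi(s)\ge\tau/3$ by (11). Suppose $s$ is remote. In the true environment $\rho$ reaches $s$ with probability at least $\zeta$.

For $s'\in F$, let $k(s')$ be the probability that $\rho$, started at $s'$, reaches $s$ without meeting another familiar state. Every path from $s_1$ to $s$ has a last familiar state. Hence
$$\zeta\le\sum_{s'\in F}d^\rho(s')\,k(s'),$$
and since $\sum_{s'} d^\rho(s')\le H$, some $s'$ has $k(s')\ge\zeta/H$.

The current policy reaches this $s'$ with probability at least $\tau/3$. It chooses $\rho(s')$ there with probability at least $p/2$. By (12), every continuation through $R$ keeps at least a fraction $(1-2mp)^H\ge1/2$ of its probability under $\rho$. Thus
$$
d^\pi(s)\ge\frac{\tau p\zeta}{12H}.
$$
In both cases the expected wait for the observations at $s$ is at most a moderate multiple of $1/\lambda$.

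Suppose instead that $s$ is skipped. The part of $W$ at earlier stages is already final. So every policy arrives at $s$ in the true truncated problem with probability at most $3\zeta$. At the end of the phase, every policy therefore leaves $W$ with probability at most $3n\zeta$, and truncation lowers its value by at most $3nH\zeta$. It follows that
$$
V(\rho^*)\ge V^*-3nH\zeta-4\zeta\ge V^*-7nH\zeta. \tag{13}
$$

**Step 5: Phase 3 reaches a nearly optimal policy.** When $s\in F$ is treated, the earlier stages are as they were at the end of Phase 2. So (11) applies, and the expected wait is at most a moderate multiple of $1/\lambda$.

If a move is made, then $(\bar e_{a^*}-\pi(s))\cdot Q^\pi(s,\cdot)\ge\zeta$. Neither $d^\pi(s)$ nor $Q^\pi(s,\cdot)$ changes during the move. Throughout its box, therefore,
$$
\mathbb E[Y]\ge\zeta\,d^\pi(s)\ge\zeta\tau/3,\qquad \mathbb E[Y^2]\le(2H/p)^2d^\pi(s)\le B\,\mathbb E[Y],
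$$
and Lemma 2 applies.

We have $Q^\pi(s,a^*)\ge\max_aQ^\pi(s,a)-2\zeta$. After a successful move, $a^*$ has probability at least $1-2mp$. If no move is made, then $(\bar e_{a^*}-\pi(s))\cdot Q^\pi(s,\cdot)<5\zeta$. In both cases
$$
\max_aA^\pi(s,a)\le7\zeta+2mpH .
$$
The subsequent changes concern other states at the same or earlier stages, so this remains true for the final policy $\pi$.

At remote states, (12) gives $A^\pi(s,\rho^*(s))\le2mpH$. Apply (1) to the behaviour $\rho^*$, and use (13):
$$
V^*-V(\pi)\le7nH\zeta+H(7\zeta+2mpH)\le\varepsilon/2 .
$$

**Step 6: Adding up.** Phases 2 and 3 contain at most $3n$ moves and $2n$ waits. By Steps 3–5 and (8), the expected time spent in them before the first inaccurate estimate or failed move is at most a moderate multiple of $1/v$. By Markov's inequality, this time exceeds $1/\delta$ times that bound with probability at most $\delta$.

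The other exceptional events have the following probabilities: at most $\delta$ for a violation of (7), $3n\delta$ for a failed move, $2n\delta$ for an inaccurate later estimate, and $\delta$ for an update of Example 1 at any date. The total is at most $8n\delta=\varepsilon/(2H)$.

Outside these events the rule reaches, within the stated time, a policy with value at least $V^*-\varepsilon/2$, and keeps it forever. As $V^*\le H$, this gives $u_t\ge V^*-\varepsilon$.

Q.E.D.

Propositions 2 and 3 combine as follows.

**Corollary 1** *Let $\varepsilon\in(0,1)$, and let $E$ be any environment with $V^*-V(\sigma)\ge2\varepsilon$. Every absolutely expedient rule has*
$$
T_\varepsilon(E)\ge\frac{\varepsilon}{6H^2}\Big(\frac pv\Big)^{1/3},\qquad\text{and}\qquad T_\varepsilon(E)\ge\frac{p\,\varepsilon^2}{100H^2\,v}\quad\text{if $E$ is noisy.}
$$
*The rule of Proposition 3, which does not depend on $E$, has*
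$$
T_\varepsilon(E)\le\left\lceil\Big(\frac{nm}{p\varepsilon}\Big)^C\,\frac{\log\log(16+1/v)}{v}\right\rceil .
$$

The lower bounds use only safety on average. The upper bound holds for a rule which improves after every history. Up to a polynomial, therefore, the stronger requirement costs no more than the weaker one.

**Corollary 2** *Take any environment, an action $a'$, and $\gamma,\xi\in(0,1)$. Draw $U$ once, uniformly from $[0,1]$. Replace the first-stage payoff $x$ by $(1-\gamma)x+\gamma U$ after $a'$, and by $(1-\gamma)x$ after other actions. This changes the value of each policy by at most $\gamma$. With probability at least $1-2\xi$, the learning time of the rule of Proposition 3 in the new environment is polynomial in $n$, $m$, $1/p$, $1/\varepsilon$, $1/\gamma$ and $1/\xi$.*

**Proof:** For $a''\ne a'$, the difference $Q^\sigma(s_1,a')-Q^\sigma(s_1,a'')$ is a constant plus $\gamma U$. With probability at least $1-2\xi$ its absolute value is at least $\gamma\xi$. In that case $v\ge p\gamma^2\xi^2/2$.

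Q.E.D.

Someone who wants to help an expedient learner therefore need not know the solution of her problem. A small reward for an arbitrary action is enough.

## 9 Related Literature

I first discuss work on expedient learning, and then work on reinforcement learning in computer science.

Absolute expediency is due to Lakshmivarahan and Thathachar (1973). Thathachar and Ramakrishnan (1981) studied it for trees of learning automata, and Wheeler and Narendra (1986) placed one automaton at each state of a Markov chain. Their long run results concern small step sizes in a fixed environment. For the one-stage model of BMS, Oyarzun and Ruf (2014) give conditions under which shrinking steps lead to optimal choices almost surely. Zimmert and Marinov (2024) show that updates which are affine in payoffs can have optimal regret rates in one-stage problems. None of these papers bounds the learning time of all expedient rules in dynamic problems.

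Guaranteed improvement is a long-standing aim in reinforcement learning. Kakade and Langford (2002), the source of identity (1), construct an improving algorithm. Its closeness to the optimum depends on a restart distribution which covers the states visited by an optimal policy. Papini, Pirotta and Restelli (2022) choose step and sample sizes so that policy gradient methods improve with high probability. Agarwal, Henaff, Kakade and Sun (2020) remove the need for coverage by adding exploration bonuses, but do not guarantee improvement from period to period. Proposition 1 shows that improvement in expectation in every environment cannot be combined with polynomial learning time in every environment. Proposition 3 identifies the environments in which both can be had.

Problems like the lock have long been used to show that particular algorithms are slow (Whitehead (1991), Kakade and Langford (2002), Agarwal, Kakade, Lee and Mahajan (2021)). Razin et al. (2025) show that low reward variance under the initial policy slows down gradient ascent in language models. This is the closest precursor of Proposition 2 that I know. Zhong and Ye (2026) give exponential lower bounds for Howard's policy iteration when the problem is known. The bounds here differ in that they restrict no functional form and apply to every safe procedure. They contrast with classification, where Bousquet et al. (2022) show that any learning algorithm can be given a monotone learning curve at little cost.

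Conservative exploration (Wu et al. (2016), Garcelon et al. (2020), Yang et al. (2022)) requires cumulative performance to stay, with high probability, above a fraction of that of a baseline. Both the upper and the lower bounds in that literature diverge as the permitted shortfall vanishes. Müller et al. (2025) obtain bounded expected regret against a fully mixed baseline, also in extensive form games, with bounds that depend on the baseline's smallest probabilities. The rule of Proposition 3 permits no expected shortfall, and its bound does not involve the probability with which the initial policy follows an optimal path.

Several parts of the construction are borrowed. The statistic $Y$ is from Williams (1992). Surveyed states and truncated models follow Kearns and Singh (2002) and Brafman and Tennenholtz (2002). The backward pass in Phase 3 follows Bagnell et al. (2003). What is new, to my knowledge, is the use of cross effects to explore remote states without any expected loss, and the resulting two-sided bound in terms of $v$.

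## 10 Conclusion

In dynamic problems, a decision maker who insists on improving in every environment cannot search while everything she sees looks equally good. Once she has detected a payoff difference, she can use it to explore the whole problem. The variance that BMS found as the one-period gain of Cross' rule thus also governs, up to a polynomial, how long the best absolutely expedient rule needs to approach the optimum.

Three questions remain open. For environments that are not noisy, the bounds leave a gap between $v^{-1/3}$ and $v^{-1}$. The polynomial factors in Proposition 3 have not been optimised. And the rule used there has a long memory and takes $\varepsilon$ as an input, so it would be interesting to know whether a rule as simple as Cross' can be equally fast.
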